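# The Optimal Trade-Off Between Gain, Memory and Accuracy in Adaptive State Observation for a Class of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an observer can gain by learning the model of the observed system. The system is in output-feedback canonical form, with order $n\ge2$, state dimension $D\ge3$ and trajectories in a known compact set. Its nonlinearity is only known to lie in a ball of $\mathcal C^s$. We consider all hybrid observers with Lipschitz flows of gain $g$ and a periodic clock of frequency at most $g$ that carry $m$ bits from one period to the next. For large $g$, and $m$ at least of order $\log g$, the best worst-case asymptotic error in the noiseless case has order
$$g^{-(s+1)}\big(1+m/g^{D}\big)^{-\alpha},\qquad \alpha=\min\Big\{\frac{s}{D-1},\frac{s+1}{D}\Big\}.$$
The bounds match up to constants, except for a squared logarithm when $s=D-1$. Hence memory brings at most a constant factor below $g^D$ bits. Above that threshold, it pays more than uniform approximation of the model can explain. The optimal order is attained online, without persistence of excitation, by an observer that tolerates disturbances of the largest order compatible with its accuracy. No restriction is placed on computation.

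**Index Terms.** Adaptive observers, high-gain observers, identification for control, metric entropy, fundamental limits.

## I. Introduction

### A. Problem Description and Literature Overview

This paper deals with the systems
$$\dot x_i=x_{i+1}+d_i\quad(i<n),\qquad \dot x_n=\phi(x)+d_n,\qquad y=x_1+\nu, \tag{1}$$
in which $x_i\in\mathbb R^p$, the state $x$ has dimension $D:=np$, the signals $d$ and $\nu$ are disturbances, and $\phi$ is unknown. An observer can make up for its ignorance of $\phi$ in two ways. It can use *gain*, reacting quickly to the output, or *memory*, storing a model learned from past data. We ask which accuracy can be reached with given amounts of the two.

The first resource is well understood. High-gain observers trade model error for noise amplification [6]. Sliding-mode differentiators are exact, but have no finite Lipschitz gain [7].

The second is the subject of adaptive observation. Classical designs assume a known parametrization of $\phi$ [2], [3]. Bin and Marconi [1] removed this assumption by coupling an extended high-gain observer with a general discrete-time identifier, possibly a wavelet expansion. They bounded the asymptotic state error by the identifier's prediction error, for gains above a threshold that depends on the identifier. Gaussian processes play a similar role in [4], and [5] bounds the number of random features that suffices for a given tolerance in adaptive prediction. These results concern specific designs. They do not say how large an identifier must be, or whether approximating $\phi$ is the best use of it.

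Known limitations address different questions. Obstructions to exact robust regulation by finite-dimensional controllers are given in [8]. Metric entropy has been used to measure the complexity of classes of systems since [9]; see [10] for fading-memory operators and [11] for differential equations. Estimation entropy [12] concerns the data rate needed to observe a known system. Schötz and Siebel [13] prove lower bounds for estimating a vector field from noisy samples of its trajectories, with no constraint on gain or memory.

### B. Objectives, Results and Organization of the Paper

Our objective is a converse to the theory of [1], together with a design that meets it. Theorem 1 gives the optimal noiseless error as a function of gain and memory, for $n\ge2$, $D\ge3$ and $\phi$ in a ball of $\mathcal C^s$. Theorem 2 gives robustness and transient bounds for the proposed observers.

Section II defines gain and memory and presents the observer. Section III states the results, Section IV constructs the identifiers, and Section V gives an example. The main proofs are in the Appendix.

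### C. Contribution of the Paper

To our knowledge, these are the first matching bounds on the size of a nonparametric adaptive observer. They rest on two constructions.

The upper bound uses a set of dimension $D-1$, independent of $\phi$, that every undisturbed trajectory meets in every clock period. Describing the flows issued from this set takes fewer bits than describing $\phi$. The lower bound uses systems of the form (1), close to a linear oscillator, with a periodic orbit that fills a $D$-dimensional region at a prescribed resolution while staying separated from itself.

Other ingredients are classical. The division into a continuous-time estimator and a discrete-time identifier comes from [1]. We also use sparse-grid approximation [16], the passage from linear approximation to entropy [15], exhaustive search [18], [3], and the halving algorithm [17]. Placing bumps along trajectories is a standard device for lower bounds, and [13] is the closest instance.

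### D. Notation

The maximum norm is $|\cdot|$, and $\|f\|_r$ is the largest supremum of a partial derivative of $f$ of order at most $r$. We write $\mathbb T:=\mathbb R/\mathbb Z$ and denote the Lie derivative by $L_X$. System (1) is abbreviated as $\dot x=Ax+B\phi(x)+d$, and $\Phi^\phi_t$ is its flow for $d=0$.

The positive constants $c,C,g_0$ depend only on the data $(n,p,s,K,R)$ of Assumption 1. The values of $c$ and $C$ may change between occurrences. We always assume $g\ge g_0$, with $g_0$ large enough.

## II. The Adaptive Observer

**Assumption 1.** We have $n\ge2$ and $D\ge3$. For a known integer $s\ge1$ and known $K,R>0$,
$$\phi\in\mathcal F:=\{\phi\in\mathcal C^s(\mathbb R^D,\mathbb R^p):\|\phi\|_s\le K\},$$
and $x(t)\in\mathcal X:=[-R,R]^D$ for all $t\ge0$. The disturbances are measurable and satisfy $|d|+|\nu|\le1$.

### A. Gain and Memory

**Definition 1.** An *observer with gain $g$ and memory $m$* has jump times $t_j=jT$, with $T\ge1/g$, and a discrete state $q_j$ in a set of at most $2^m$ elements. Starting from a given $q_0$, on $[t_j,t_{j+1})$ it obeys
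$$\dot z=F(t,q_j,z,y),\qquad z(t_j)=\zeta(q_j),\qquad \hat x=H(t,q_j,z),$$
$$q_{j+1}=G\big(j,q_j,z(t_{j+1}^-),y(t_{j+1})\big).$$
The map $F$ is measurable and locally bounded in $t$, and
$$\begin{aligned}|F(t,q,z,y)-F(t,q,z',y')|&\le g\,(|z-z'|+|y-y'|),\\ |H(t,q,z)-H(t,q,z')|&\le g^{n-1}|z-z'|.\end{aligned} \tag{2}$$
The maps $G,\zeta$ and the finite dimension of $z$ are arbitrary.

**Remark 1.** Up to constants, (2) is satisfied by a standard high-gain observer in the coordinates $z_i=\hat x_i/g^{i-1}$. Any hybrid observer with such a clock and such flows, whose $r$ state variables are rounded to $b$ bits at each jump, has memory $rb$. This covers rounded implementations of the observer of [1] with a periodic clock and a Lipschitz consistency term, whose Lipschitz constant adds to the gain. Memory counts the writable state only, and not the description of the fixed maps.

We denote by $\mathcal E(g,m)$ the infimum, over these observers, of
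$$\sup\ \limsup_{t\to\infty}|\hat x(t)-x(t)|,$$
where the supremum is over all $\phi\in\mathcal F$ and all solutions that stay in $\mathcal X$ with $d=0$ and $\nu=0$.

### B. The State Estimator

Our design has a resolution parameter $L\in\{0,1,\dots\}$. With
$$\alpha:=\min\Big\{\frac s{D-1},\frac{s+1}D\Big\},$$
we set
$$T:=1/g,\qquad \ell:=2^{-L}T,\qquad \epsilon=\epsilon_L:=\ell^{s+1},\qquad N_L:=g^D2^{(s+1)L/\alpha}.$$
If $s=D-1$, we multiply $N_L$ by $(L+1)^2$.

A *predictor* is a map $P:\mathbb R^D\times[0,T]\to\mathbb R^p$ with $P(\xi,0)=0$ and
$$|P(\xi,t)-P(\xi',t')|\le K|t-t'|+2DKT|\xi-\xi'|. \tag{3}$$
By Gronwall's inequality, each $\phi\in\mathcal F$ defines the predictor
$$P_\phi(\xi,t):=\int_0^t\phi\big(\Phi^\phi_\tau(\xi)\big)\,d\tau,$$
which is the increment of $x_n$ along the flow.

Let $P_j$ be the predictor supplied by the identifier for period $j$. Put $\omega:=2^{-n}g$ and $\Lambda:=\operatorname{col}\big(\binom ni\omega^iI_p\big)_{i=1}^n$. The estimator starts from $\hat x(0)=0$ and flows according to
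$$\dot{\hat x}=A\hat x+B\,\partial_tP_j\big(\hat x(t_j),t-t_j\big)+\Lambda(y-\hat x_1). \tag{4}$$
At each jump, $\hat x$ is rounded to a grid of mesh $\epsilon\,\omega^{1-n}$. Define
$$\delta_j:=\max_{t\in[0,T]}|P_j(x(t_j),t)-P_\phi(x(t_j),t)|,\qquad \eta_j:=\sup_{[t_j,t_{j+1}]}(|d|+|\nu|).$$

**Lemma 1.** For every sequence of predictors and every $t\in[t_j,t_{j+1})$,
$$|\hat x(t)-x(t)|\le C\Big(g^{n-1}e^{-cj}+\epsilon+\sum_{i=0}^je^{-c(j-i)}\big(\delta_i+g^{n-1}\eta_i\big)\Big). \tag{5}$$

### C. The Identifier

Each period is divided into $2^L$ cells of length $\ell$. On the cell starting at $t'$, a bank of integrators computes $\int((t-t')/\ell)^ky(t)\,dt$ for $0\le k<n+s$. These moments determine the least-squares polynomial fit $\bar y$ of degree less than $n+s$ on the cell. Let $\bar x:=(\bar y,\dots,\bar y^{(n-1)})$.

Fix $\epsilon$-nets of $\mathcal X$ and of $[-2R,2R]^p$, each with at most $C\epsilon^{-D}$ points, and let $\mathcal T:=\epsilon\mathbb Z\cap[0,T)$. At time $t_{j+1}$ the identifier forms:

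- the point $\xi_j$ of the first net nearest to $\bar x(t_j)$;
- for each $t\in\mathcal T$, the point $b_j(t)$ of the second net nearest to $\bar x_n(t_j+t)-\bar x_n(t_j)$.

**Lemma 2.** If $\eta_j\le\ell^{n+s}$, then $|\xi_j-x(t_j)|\le C\epsilon$ and $|b_j(t)-P_\phi(\xi_j,t)|\le C\epsilon$ for all $t\in\mathcal T$.

With a constant $C_1$ fixed in Section IV, the identifier tests whether
$$|b_j(t)-P_j(\xi_j,t)|\le C_1\epsilon\qquad\text{for all }t\in\mathcal T. \tag{6}$$
If so, it keeps $P_{j+1}=P_j$. Otherwise it performs an *update*, according to one of the two rules of Section IV. The integrators are then reset.

## III. Main Result

**Theorem 1.** Let Assumption 1 hold and let $g\ge g_0$.

1. For every $m\ge0$,
$$\mathcal E(g,m)\ge c\,g^{-(s+1)}\big(1+m/g^D\big)^{-\alpha}.$$
This remains true if only periodic solutions are considered.
2. For every $m\ge C\log g$, if $s\ne D-1$,
$$\mathcal E(g,m)\le C\,g^{-(s+1)}\big(1+m/g^D\big)^{-\alpha}.$$
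If $s=D-1$, the same holds with an additional factor $\log^2(2+m/g^D)$.

**Theorem 2.** Let Assumption 1 hold, $g\ge g_0$ and $L\ge0$. The observer of Section II has gain $g$. Its memory is at most $CN_L$ with the search identifier, and at most $CN_L\log(1/\epsilon)$ with the halving identifier. Moreover:

1. With either identifier, for all $t\ge0$,
$$|\hat x(t)-x(t)|\le C\Big(g^{n-1}e^{-cgt}+g^{-1}+g^{n-1}\sup_j\eta_j\Big).$$
2. If $\eta_j\le\ell^{n+s}$ for all $j\ge j_0$, either identifier performs finitely many updates, and
$$\limsup_{j\to\infty}\delta_j\le C\epsilon,\qquad\limsup_{t\to\infty}|\hat x(t)-x(t)|\le C\epsilon.$$
3. Under the same condition, the halving identifier performs at most $CN_L$ updates after $t_{j_0}$. The total time after $t_{j_0}$ during which $|\hat x-x|>C\epsilon$ is at most $Cg^{-1}N_L\log(1/\epsilon)$.

The theorems are proved in Appendices C and D. In contrast with [1], the threshold $g_0$ does not depend on the identifier or on its resolution. Neither excitation nor regularization is needed.

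Theorem 1 has two consequences for design. First, *a small identifier cannot improve the worst-case order of the error*. The order $g^{-(s+1)}$ is reached without adaptation, and beating it by more than a fixed constant takes at least $cg^D$ bits. More precisely, an error $\epsilon\le cg^{-(s+1)}$ requires memory of order
$$\max\big\{g\,(g\epsilon)^{-(D-1)/s},\ \epsilon^{-D/(s+1)}\big\},$$
and this suffices if $s\neq D-1$.

Second, *uniform approximation of $\phi$ is not the right objective*. Any family of $2^m$ models leaves some $\phi\in\mathcal F$ at uniform distance at least $cm^{-s/D}$ on $\mathcal X$, by (9) below. A high-gain analysis divides this error by $g$, and so certifies at best the order $g^{-(s+1)}(m/g^D)^{-s/D}$. Since $s/D<\alpha$, this route loses a power of $m/g^D$, whether the models are wavelets or anything else.

**Remark 2.** The proof of the lower bound allows $q_0$ to depend on $\phi$. Thus, for $s\ne D-1$, learning online costs only a constant factor compared with loading the memory from a known model. With other constants $c$ and $g_0$, the bound also persists in every $\mathcal C^s$ neighborhood of a fixed model that is linear on $\mathcal X$.

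**Remark 3.** The tolerance $\ell^{n+s}$ in Theorem 2 has the best possible order. For every small $\ell$, Appendix D with $k=\lceil1/\ell\rceil$ gives two solutions whose outputs differ by at most $\ell^{n+s}$, while their states repeatedly differ by $c\ell^{s+1}$. No estimator can tell them apart under noise of that size. Memory therefore replaces gain, but does not remove the classical noise limit of differentiation [7].

## IV. On the Design of Identifiers

### A. A Small Model Set

The estimator (4) uses a model only through its predictor. The next result, proved in Appendix B, counts the predictors.

**Proposition 1.** There is a set $\mathcal M\subset\mathcal F$ with $\log_2\operatorname{card}\mathcal M\le CN_L$ such that, for every $\phi\in\mathcal F$, some $\phi^\star\in\mathcal M$ satisfies
$$|P_\phi-P_{\phi^\star}|\le C\epsilon\quad\text{on }\mathcal X\times[0,T].$$

By Lemma 2 and Proposition 1, we can fix $C_1$ so that
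$$\eta_j\le\ell^{n+s}\ \Longrightarrow\ |b_j(t)-P_{\phi^\star}(\xi_j,t)|\le C_1\epsilon\quad\text{for all }t\in\mathcal T. \tag{7}$$

### B. The Search Identifier

This identifier stores the index of a model $\hat\phi\in\mathcal M$ and supplies $P_{\hat\phi}$. An update moves to the next model in a fixed cyclic order. It uses at most $CN_L$ bits.

### C. The Halving Identifier

This identifier stores a list of records, initially empty. A record $(\xi,t,i,b)$ is *met* by a model $\hat\phi$ if the $i$-th component of $P_{\hat\phi}(\xi,t)$ is within $C_1\epsilon$ of $b$. Let $\mathcal V\subset\mathcal M$ consist of the models meeting all stored records.

The identifier supplies the pointwise, componentwise lower median of $\{P_{\hat\phi}:\hat\phi\in\mathcal V\}$. Order statistics preserve (3), so this is a predictor. An update appends $(\xi_j,t,i,b_j(t)_i)$ for one pair $(t,i)$ violating (6). If $\mathcal V$ becomes empty, the list is erased.

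**Proposition 2.** The halving identifier uses at most $CN_L\log(1/\epsilon)$ bits. If $\eta_j\le\ell^{n+s}$ for all $j\ge j_0$, the number of updates caused by these periods is at most $\operatorname{card}\mathcal M$ for the search identifier, and at most $1+2\log_2\operatorname{card}\mathcal M$ for the halving identifier.

*Proof.* By (7), the search stops if it reaches $\phi^\star$.

If the median misses a record, so do at least half of the models in $\mathcal V$. Hence the list never holds more than $\log_2\operatorname{card}\mathcal M$ records, each of $C\log(1/\epsilon)$ bits. Once the list has been erased after $t_{j_0}$, (7) keeps $\phi^\star$ in $\mathcal V$, so there is no second erasure. ∎

## V. Example

Consider third-order single-output systems, as in the second example of [1], so that $D=3$. The table gives the orders of the resources needed for an error $\epsilon\to0$.

| $s$ | $\alpha$ | Gain, with $O(\log g)$ bits | Bits, at fixed gain | Bits to approximate $\phi$ uniformly within $\epsilon$ |
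|---|---|---|---|---|
| 1 | $1/2$ | $\epsilon^{-1/2}$ | $\epsilon^{-2}$ | $\epsilon^{-3}$ |
| 2 | $1$ | $\epsilon^{-1/3}$ | $\epsilon^{-1}$, up to $\log^2(1/\epsilon)$ | $\epsilon^{-3/2}$ |
| 3 | $4/3$ | $\epsilon^{-1/4}$ | $\epsilon^{-3/4}$ | $\epsilon^{-1}$ |

For $s=1$ the required memory has order $1/(g\epsilon^2)$, so gain and memory can be exchanged gradually. For $s=3$ it stays of order $\epsilon^{-3/4}$ until the gain reaches the order $\epsilon^{-1/4}$, where adaptation becomes unnecessary.

## VI. Conclusions

Under Assumption 1 and for large gains, we have found the optimal worst-case error of finite-memory Lipschitz observers, up to constants when $s\ne D-1$ and up to a squared logarithm otherwise. The error is governed by the complexity of the short-time flows, which is lower than that of the models.

The proposed identifiers range over an exponentially large model set, and we make no claim of computational efficiency. Efficient realizations, the exact logarithm at $s=D-1$, aperiodic clocks and the planar case remain open.

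## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $e_i:=\omega^{n-i}(x_i-\hat x_i)$. Since $\omega\ge1$, we have $|x-\hat x|\le|e|$. On $[t_j,t_{j+1})$,
$$\dot e=\omega Me+B\dot w+\tilde d,\qquad w(t):=\int_{t_j}^t\phi(x(\tau))\,d\tau-P_j(\hat x(t_j),t-t_j).$$
Here $|\tilde d|\le Cg^n\eta_j$, and $M$ is a fixed matrix with all eigenvalues equal to $-1$.

By Gronwall's inequality, the integral differs from $P_\phi(x(t_j),t-t_j)$ by at most $C\eta_j$. Thus (3) gives
$$|w|\le\delta_j+CT|e(t_j)|+C\eta_j.$$
Since $w(t_j)=0$, integration by parts yields
$$\int_{t_j}^t\exp(\omega M(t-\tau))B\dot w\,d\tau=Bw(t)+\omega M\int_{t_j}^t\exp(\omega M(t-\tau))Bw\,d\tau.$$
As $\omega T=2^{-n}$, it follows that
$$|e(t)-\exp(\omega M(t-t_j))e(t_j)|\le C\big(\delta_j+T|e(t_j)|+g^{n-1}\eta_j\big). \tag{8}$$

Choose a norm $|\cdot|_*$ in which $\exp(2^{-n}M)$ is a strict contraction. Rounding changes $e$ by at most $\epsilon$. For $g\ge g_0$ the term $CT|e(t_j)|$ is absorbed, so
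$$|e(t_{j+1})|_*\le(1-c)|e(t_j)|_*+C(\delta_j+g^{n-1}\eta_j+\epsilon).$$
Iterating from $|e(0)|\le Rg^{n-1}$ and using (8) gives (5). ∎

*Proof of Lemma 2.* On a cell, $x$ is within $C\ell\eta_j$ of the undisturbed solution with the same initial state. The first component of that solution has its derivative of order $n+s$ bounded by $C$. Its Taylor polynomial $\pi$ of degree $n+s-1$ therefore satisfies
$$|y-\pi|\le C\ell^{n+s},\qquad|x_{i+1}-\pi^{(i)}|\le C\ell^{n+s-i}\quad(0\le i<n).$$
The least-squares fit reproduces $\pi$. Rescaling the cell and using the equivalence of norms on polynomials, we get $|\bar y^{(i)}-\pi^{(i)}|\le C\ell^{n+s-i}$. Hence $|\bar x-x|\le C\epsilon$.

Finally, $x_n(t_j+t)-x_n(t_j)$ is within $C\eta_j\le C\epsilon$ of $P_\phi(x(t_j),t)$. The claims follow from the choice of the nets and (3). ∎

### B. Proof of Proposition 1

We use one published result, due to Kolmogorov and Tikhomirov [14]. On a fixed cube of $\mathbb R^D$, the least number $\mathcal N(\delta)$ of sets of uniform diameter at most $\delta$ that cover $\mathcal F$ satisfies, for small $\delta$,
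$$c\,\delta^{-D/s}\le\log\mathcal N(\delta)\le C\delta^{-D/s}. \tag{9}$$

**Step 1: A section common to all models.** Let $\mathcal X':=[-R-1,R+1]^D$. For each $v\in2^{\mathbb Z}$ with $v\le\max\{R,K\}$, define
$$S_v:=\big\{x\in\mathcal X':\ |x_2|,\dots,|x_n|\le3v,\ \text{some scalar coordinate of }x\text{ lies in }\tfrac{Tv}2\mathbb Z\big\}.$$
Let $S$ be the union of these sets and of $\{x\in\mathcal X':x_2=\dots=x_n=0\}$. We claim:

- (a) For all $\phi\in\mathcal F$ and $\xi\in\mathcal X$, there is $\tau\in[0,T]$ with $\Phi^\phi_{-\tau}(\xi)\in S$.
- (b) For $0<r\le1$, the set $S$ meets at most $Cg\,r^{1-D}$ cubes of the grid of side $r$.

For (a), let $x(t):=\Phi^\phi_t(\xi)$. If $\dot x(0)=0$, then $\xi\in S$. Otherwise choose $v$ with $v\le|\dot x(0)|<2v$. Since $|\ddot x|\le C|\dot x|$, for $g\ge g_0$ we have
$$|\dot x(t)-\dot x(0)|\le|\dot x(0)|/2\quad\text{and}\quad x(t)\in\mathcal X'\qquad\text{on }[-T,0].$$
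Some scalar coordinate therefore moves by at least $Tv/2$, and so takes a value in $\frac{Tv}2\mathbb Z$. At that time $|x_{i+1}|=|\dot x_i|\le3v$ for all $i<n$, which proves (a).

For (b), first take $v\ge r$.

- A coordinate of $x_1$ contributes at most $Cg/v$ hyperplanes to $S_v$, each accounting for at most $Cr^{1-p}(v/r)^{D-p}$ cubes.
- Any other coordinate contributes at most $Cg$ hyperplanes, each accounting for at most $Cr^{-p}(v/r)^{D-p-1}$ cubes.

So $S_v$ meets at most $Cg\,v^{D-p-1}r^{1-D}$ cubes. Assumption 1 gives $D-p\ge2$, and the sum over dyadic $v$ is at most $Cg\,r^{1-D}$. On the rest of $S$ we have $|x_2|,\dots,|x_n|\le3r$, so this part meets at most $Cr^{-p}\le Cr^{1-D}$ cubes.

**Step 2: Reduction to the section.** Define
$$\rho(\phi,\phi'):=\sup_{S\times[0,2T]}|P_\phi-P_{\phi'}|.$$
For $\xi_0\in S$ and $t\in[0,2T]$, the last blocks of $\Phi^\phi_t(\xi_0)$ and $\Phi^{\phi'}_t(\xi_0)$ differ by at most $\rho$. So do the other blocks, which are obtained by repeated integration over a time at most one.

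By (a), any $\xi\in\mathcal X$ equals $\Phi^\phi_\tau(\xi_0)$ for some $\xi_0\in S$ and $\tau\in[0,T]$. Put $\xi':=\Phi^{\phi'}_\tau(\xi_0)$. Then
$$P_\phi(\xi,t)=P_\phi(\xi_0,\tau+t)-P_\phi(\xi_0,\tau),$$
and likewise for $\phi'$ and $\xi'$. Since $|\xi-\xi'|\le\rho$, (3) gives
$$|P_\phi-P_{\phi'}|\le3\rho(\phi,\phi')\quad\text{on }\mathcal X\times[0,T]. \tag{10}$$

**Step 3: Linear approximation.** We construct a linear space $V_L$ of functions on $S\times[0,2T]$, with $\dim V_L\le CN_L$, that approximates every $P=P_\phi$ uniformly within $C\epsilon_L$.

By the variational equations, $\partial_tP=\phi\circ\Phi^\phi$ has all its derivatives in $(\xi,t)$ of order at most $s$ bounded by $C$, for $|\xi|\le R+2$ and $|t|\le1$.

Let $Q_l$ be interpolation in $t$ by polynomials of degree $s$, at equispaced nodes, on each of $2^l$ equal subintervals of $[0,2T]$. Put $Q_{-1}:=0$ and $\Delta_l:=(Q_l-Q_{l-1})P$. Then
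$$\Big|P-\sum_{l=0}^L\Delta_l\Big|=|P-Q_LP|\le C\epsilon_L.$$
Each derivative of $P$ of order $s$ in $\xi$ is $C$-Lipschitz in $t$ and vanishes at $t=0$. The operators $Q_l$, $l\ge0$, are uniformly bounded, act locally, reproduce constants and commute with these derivatives. Hence the derivatives of $\Delta_l$ of order $s$ in $\xi$ are bounded by $CT2^{-l}$.

Take positive weights $a_0,\dots,a_L$ with sum one, and set
$$r_l:=T\big(a_l2^{\,l-(s+1)L}\big)^{1/s}\le T.$$
On each grid cube of side $r_l$ meeting $S$, replace $\Delta_l$ by its Taylor polynomial of degree $s-1$ in $\xi$. The error is at most $CT2^{-l}r_l^s=Ca_l\epsilon_L$, and these errors sum to $C\epsilon_L$.

By (b), the resulting function lies in a space $V_L$, independent of $\phi$, with
$$\dim V_L\le C\sum_{l=0}^L2^lg\,r_l^{1-D}=Cg^D\sum_{l=0}^LW_l\,a_l^{-(D-1)/s},$$
where
$$W_l:=2^{\,l+((s+1)L-l)(D-1)/s}.$$
Choose $a_l$ proportional to $W_l^\kappa$, with $\kappa:=s/(s+D-1)$. The last sum becomes $(\sum_lW_l^\kappa)^{1/\kappa}$.

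The sequence $W_l$ is geometric, and
$$\max\{W_0,W_L\}=\max\{2^{(s+1)(D-1)L/s},2^{DL}\}=2^{(s+1)L/\alpha}.$$
If $s\ne D-1$, its ratio differs from one, so the sum is at most $C\max\{W_0,W_L\}$. If $s=D-1$, the sum equals $(L+1)^2W_0$. In both cases $\dim V_L\le CN_L$.

**Step 4: Counting.** Let $C_0$ be at least the approximation constant of Step 3. Let $\mathcal N_L$ be the least number of sets of $\rho$-diameter at most $4C_0\epsilon_L$ that cover $\mathcal F$.

Apply (9) on $[-R-2,R+2]^D$ with $\delta=g^{-s}$. By Gronwall's inequality, the resulting sets have $\rho$-diameter at most $CTg^{-s}=C\epsilon_0$. After enlarging $C_0$, this gives $\log\mathcal N_0\le Cg^D$.

Now take a set of $\rho$-diameter at most $4C_0\epsilon_{L-1}$. The approximants of its elements lie in a ball of $V_L$ of radius $C\epsilon_L$. By comparison of volumes, this ball is covered by $C^{\dim V_L}$ balls of radius $C_0\epsilon_L$. These divide the set into parts of $\rho$-diameter at most $4C_0\epsilon_L$. Thus
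$$\log\mathcal N_L\le\log\mathcal N_{L-1}+CN_L.$$
Since $N_L$ grows at least geometrically, $\log\mathcal N_L\le CN_L$. Choosing one model from each set and applying (10) completes the proof. ∎

### C. Proof of Theorem 2 and of Claim 2 of Theorem 1

*Gain and memory.* Let $z$ consist of the variables $\hat x_i/\omega^{i-1}$ and the integrators. Let $q_j$ consist of $\hat x(t_j)$ and the identifier's state. The predictor term of (4) depends only on $(t,q_j)$, and $\omega(1+\binom ni)\le g$. Hence (2) holds.

We always have $\delta_j\le2KT$, so (5) gives Claim 1 of Theorem 2. In particular $|\hat x|\le Cg^{n-1}$, and a register with this range never overflows. At the prescribed mesh it needs $C\log(1/\epsilon)\le CN_L$ bits. The memory bounds now follow from Section IV.

*Claims 2 and 3 of Theorem 2.* Let $j\ge j_0$. Then $g^{n-1}\eta_j\le\epsilon$. If (6) holds, Lemma 2 and (3) give $\delta_j\le C\epsilon$. By Proposition 2, (6) fails only finitely often, so (5) gives Claim 2.

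Inequality (5) also shows that the error is at most $C\epsilon$ in period $j$, unless $j_0$ or a period violating (6) is among the latest $C\log(1/\epsilon)$ periods. Together with Proposition 2, this gives Claim 3.

*Claim 2 of Theorem 1.* Let $C_2N_L$ be the memory bound for the search identifier. If $m\ge C_2g^D$, take the largest $L$ with $C_2N_L\le m$. Then $N_L\ge cm$. For $s\ne D-1$ the claim follows from
$$\epsilon_L=g^{-(s+1)}(N_L/g^D)^{-\alpha}.$$
For $s=D-1$ we have $\alpha=1$, and the right-hand side acquires the factor $(L+1)^2\le C\log^2(2+m/g^D)$.

If $C\log g\le m<C_2g^D$, use only the integrators, with $L=0$. At each jump, store the coefficients of $\bar y$ in the variable $(t-t_j)/T$, rounded to mesh $T^{n+s}$. This takes $C\log g$ bits. During the next period, output this polynomial and its first $n-1$ derivatives. For $d=0$ and $\nu=0$, the estimates in the proof of Lemma 2 hold on the doubled interval, so the error is at most $CT^{s+1}$. ∎

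### D. Proof of Claim 1 of Theorem 1

Fix any observer as in Definition 1, with period $T\ge1/g$. In this appendix, $\ell>0$ and the integer $k$ are free parameters subject to
$$\ell\le\frac1{2g},\qquad T/\ell\in\mathbb N,\qquad k\ge1/\ell. \tag{11}$$
We use a small constant $\mu\in(0,1)$, a large constant $k_0$, and then a large $g_0\ge k_0$, chosen in this order. The constants $C$ in Steps 1–4 do not depend on them.

**Step 1: A linear oscillator.** Consider the linear model for which each output channel has the simple characteristic roots $\pm2\pi\mathrm i\varpi j$, $1\le j\le\lfloor n/2\rfloor$, together with $0$ if $n$ is odd. For a small fixed $\varpi>0$, it agrees on $\mathcal X$ with a smooth compactly supported $\phi_0$ satisfying $\|\phi_0\|_s\le K/2$. Put $f_0(x):=Ax+B\phi_0(x)$.

The linear flow has period $1/\varpi$ and rotates one modal plane once per period. Let $\theta\in\mathbb T$ be the angle in this plane. Take a small $(D-1)$-dimensional ball near the origin in the open half-hyperplane $\{\theta=0\}$, and sweep it by the flow.

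The ball contains an open copy of $\mathbb T^{D-2}\times\mathbb R$. We thus obtain an open set $\mathcal U\subset\mathcal X$ with coordinates
$$(\theta,a,w,\psi)\in\mathbb T\times\mathbb T\times\mathbb R\times\mathbb T^{D-3},\qquad f_0=\varpi\,\partial_\theta.$$
All modifications below occur in the compact region $|w|\le2$. There, the norms $\|\cdot\|_r$ in these coordinates and in $x$ are equivalent.

**Step 2: A long periodic orbit.** Choose $\varpi'$ with $1/\varpi'\in\ell\mathbb N$ and $|1/\varpi'-1/\varpi|\le\ell$. Choose a smooth $v:\mathbb T\to(0,\infty)$ such that:

- $v$ equals a constant $v_1\in[\frac1{2k},\frac1k]$ on $[0,\frac14]$;
- $v$ equals a constant in $[\frac1{2k_0},\frac1{k_0}]$ on $[\frac12,\frac34]$;
- $\|v\|_{s+n}\le C/k_0$, and $J:=\int_0^1da/v(a)$ is an integer.

To obtain $v$, interpolate between $1/k$ and $1/k_0$ with a fixed cutoff, then multiply by a suitable number in $[\frac12,1]$. Since $J$ is an integer,
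$$\vartheta:=\theta-\int_0^a\frac{da'}{v(a')}$$
is well defined in $\mathbb T$, and can replace $\theta$ as a coordinate.

Fix a smooth vector field $E$ on the $(\vartheta,w)$ cylinder having the circle
$$\psi_0\mapsto\tfrac14(\cos2\pi\psi_0,\sin2\pi\psi_0),\qquad\psi_0\in\mathbb T,$$
as an integral curve. Fix a smooth function $\chi_0$ with integral one and support in $(\frac12,\frac34)$. Define the vector field $X$ by
$$\dot a=\varpi'v(a),\qquad(\dot\vartheta,\dot w,\dot\psi)=\varpi'v(a)\chi_0(a)Z,\qquad Z:=k^{2-D}E+\sum_{i=1}^{D-3}k^{-i}\partial_{\psi_i}.$$
In the original coordinates, $X=\varpi'(\partial_\theta+v\partial_a+v\chi_0Z)$. Extend $X$ to $\mathbb R^D$ by multiplying $X-f_0$ by a fixed cutoff that equals one for $|w|\le1$ and is supported in $|w|<2$.

On the support of $\chi_0$, the function $\vartheta$ is locally affine with slope at most $2k_0$. Since $k\ge1/\ell\ge2g_0$, we can choose $k_0$ and then $g_0$ so that
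$$\|X-f_0\|_{s+n}\le C(\ell+1/k_0)+C(k_0)/k\le\mu. \tag{12}$$

Let $\gamma$ be the orbit of $X$ starting on the circle at $a=0$, $\psi_0=0$, $\psi=0$. It returns to $a=0$ at the multiples of $J/\varpi'\in\ell\mathbb N$. The return map is the time-one map of $Z$, which translates
$$(\psi_1,\dots,\psi_{D-3},\psi_0)\quad\text{by}\quad(k^{-1},\dots,k^{-(D-2)}).$$
So $\gamma$ is periodic and crosses the zone $0<a<\frac14$ along $k^{D-2}$ *strands*. On each strand, $(\vartheta,w,\psi)$ is constant.

**Step 3: Disjoint boxes along the orbit.** Number the strands in order of passage, and take two of them, $i\neq i'$. If $k^{r-1}$ is the largest power of $k$ dividing $i-i'$, their $r$-th translated coordinates differ by at least $1/k$ in $\mathbb T$.

Call a strand *marked* if $|\psi_0|\le1/16$. There are at least $ck^{D-2}$ marked strands. The coordinate differences between a marked strand and any other strand satisfy
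$$\max\{|\Delta\vartheta|,\ k|\Delta w|,\ k|\Delta\psi|\}\ge1/20. \tag{13}$$
Indeed, if the other strand has $|\psi_0|\le1/8$, then $|\Delta w|\ge|\Delta\psi_0|$, and the preceding separation applies. Otherwise $|\Delta\vartheta|\ge\frac14(\cos\frac\pi8-\cos\frac\pi4)>1/20$.

Around a marked strand, let $u:=(\Delta\vartheta,k\Delta w,k\Delta\psi)$ be the scaled displacement from it, and consider the tube $\{0<a<\frac14,\ |u|<\frac1{40}\}$. By (13), these tubes are disjoint, and $\gamma$ meets each only along $u=0$. In a tube, put
$$\tau:=(a/v_1+\Delta\vartheta)/\varpi'.$$
Then $d\tau=d\theta/\varpi'$, $L_X\tau=1$ and $L_Xu=0$. The functions $\tau$ and $u$ are locally affine in $(\theta,a,w,\psi)$, with slopes at most $C$ and $Ck$ respectively. On the strand, $\tau$ is the time elapsed since the passage through $a=0$.

In each tube, take the *boxes* $\{i\ell<\tau<(i+1)\ell\}$ for all integers $i$ such that
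$$[i\ell,(i+1)\ell]\subset\big[1/\varpi',\ (k/4-1)/\varpi'\big].$$
This restriction keeps the boxes away from the ends of the tube. Their total number satisfies
$$N_{\rm b}\ge c_1k^{D-1}/\ell$$
for a constant $c_1\in(0,1]$. The orbit crosses every box once per period, between two consecutive multiples of $\ell$.

**Step 4: One bit per box.** Fix a smooth $\chi$ supported in $|u|<1/40$, with $\chi(0)=1$. Fix a smooth $b$ supported in $(0,1)$, with $\max|b^{(n-1)}|=1$; then $|b|\le1$. For $\sigma\in\{0,1\}^{N_{\rm b}}$, define
$$\beta_\sigma:=\mu k^{-s}\ell^n\chi(u)\,b(\tau/\ell-i)$$
on the boxes selected by $\sigma$, and $\beta_\sigma:=0$ elsewhere.

On a selected box, $L_X^j\beta_\sigma=\mu k^{-s}\ell^{n-j}\chi\,b^{(j)}$. Each partial derivative costs a factor at most $C\max\{k,1/\ell\}=Ck$. Hence
$$\|L_X^j\beta_\sigma\|_s\le C\mu\qquad(0\le j\le n). \tag{14}$$

Let $h_\sigma:=x_1+(\beta_\sigma,0,\dots,0)$ and $\Gamma_\sigma:=(h_\sigma,L_Xh_\sigma,\dots,L_X^{n-1}h_\sigma)$. Since $L_{f_0}^jx_1=x_{j+1}$ for $j<n$ and $L_{f_0}^nx_1=\phi_0$, (12) and (14) give
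$$\|\Gamma_\sigma-\mathrm{id}\|_s+\|L_X^nh_\sigma-\phi_0\|_s\le C\mu.$$
Both differences have compact support in $\mathcal U$. For small $\mu$, the map $\Gamma_\sigma$ is therefore a diffeomorphism of $\mathbb R^D$ that maps $\mathcal U$ onto itself. The derivatives of its inverse of orders $1,\dots,s$ are bounded by $C$.

Define $\phi_\sigma:=(L_X^nh_\sigma)\circ\Gamma_\sigma^{-1}$. As $\phi_0$ is smooth, the chain rule applied to
$$\phi_\sigma-\phi_0=(L_X^nh_\sigma-\phi_0\circ\Gamma_\sigma)\circ\Gamma_\sigma^{-1}$$
gives $\|\phi_\sigma-\phi_0\|_s\le C\mu$. Fix $\mu$ small enough that every $\phi_\sigma$ belongs to $\mathcal F$.

By construction, $x^\sigma(t):=\Gamma_\sigma(\gamma(t))$ is a periodic solution of (1) in $\mathcal X$, with $\phi=\phi_\sigma$ and $d=0$. For $\nu=0$ its output is $y^\sigma=h_\sigma\circ\gamma$.

The solutions $x^\sigma$ and $x^{\sigma'}$ coincide except while $\gamma$ crosses a box on which $\sigma$ and $\sigma'$ differ. During such a crossing,
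$$\max|y^\sigma-y^{\sigma'}|\le\mu k^{-s}\ell^n,\qquad\max|x^\sigma_n-x^{\sigma'}_n|=\mu k^{-s}\ell. \tag{15}$$

**Step 5: The observer must store every bit.** Suppose $m<N_{\rm b}$, and run the observer on each of the $2^{N_{\rm b}}$ outputs. At any jump time $t_j$, two runs $\sigma\ne\sigma'$ have the same $q_j$, and hence the same $z(t_j)$.

Let $[t^\star,t^\star+\ell]$, with $t^\star\ge t_j$, be the first crossing of a box on which $\sigma$ and $\sigma'$ differ. It exists by periodicity. Jump times are multiples of $\ell$, so no crossing is in progress at $t_j$, and no jump occurs in $(t^\star,t^\star+\ell)$. The two outputs agree on $[t_j,t^\star]$, so the observer states agree at $t^\star$.

By (2), (11), (15) and Gronwall's inequality, during the crossing
$$|\hat x^\sigma-\hat x^{\sigma'}|\le g^{n-1}(e^{g\ell}-1)\mu k^{-s}\ell^n\le\tfrac12\mu k^{-s}\ell.$$
By (15), one of the two runs thus has an error of at least $\mu k^{-s}\ell/4$ at some time after $t_j$. Since $j$ is arbitrary and there are finitely many runs,
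$$m<c_1k^{D-1}/\ell\ \Longrightarrow\ \max_\sigma\ \limsup_{t\to\infty}|\hat x^\sigma-x^\sigma|\ge\tfrac14\mu k^{-s}\ell. \tag{16}$$

**Step 6: Choice of the scales.** Put $\lambda:=(1+m/g^D)/c_1\ge1$. Since $T\ge1/g$, every interval $[\ell'/2,\ell']$ with $\ell'\le1/(2g)$ contains some $\ell$ with $T/\ell\in\mathbb N$. The following two choices therefore satisfy (11) and the premise of (16).

- Take $\ell'=1/(2g)$ and $k=\lceil4g\lambda^{1/(D-1)}\rceil$. The error is at least $c\,g^{-(s+1)}\lambda^{-s/(D-1)}$.
- Take $\ell'=1/(2g\lambda^{1/D})$ and $k=\lceil1/\ell\rceil$. The error is at least $c\,g^{-(s+1)}\lambda^{-(s+1)/D}$.

The larger of the two bounds is $c\,g^{-(s+1)}\lambda^{-\alpha}$, which proves the claim. ∎

## References

[1] M. Bin and L. Marconi, "Model identification and adaptive state observation for a class of nonlinear systems," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2020.3041238; arXiv:2010.05251.

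[2] R. Marino, G. L. Santosuosso and P. Tomei, "Robust adaptive observers for nonlinear systems with bounded disturbances," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[3] I. Y. Tyukin, E. Steur, H. Nijmeijer and C. van Leeuwen, "Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters," *Automatica*, vol. 49, 2013.

[4] M. Buisson-Fenet, V. Morgenthaler, S. Trimpe and F. Di Meglio, "Joint state and dynamics estimation with high-gain observers and Gaussian process models," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[5] N. M. Boffi, S. Tu and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: theory and randomized algorithms," arXiv:2106.03589.

[6] L. K. Vasiljevic and H. K. Khalil, "Error bounds in differentiation of noisy signals by high-gain observers," *Syst. Control Lett.*, vol. 57, 2008.

[7] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, 1998.

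[8] M. Bin, D. Astolfi and L. Marconi, "About robustness of control systems embedding an internal model," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[9] G. Zames, "On the metric complexity of causal linear systems: ε-entropy and ε-dimension for continuous time," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[10] Y. Pan, C. Hutter and H. Bölcskei, "Metric-entropy limits on the approximation of nonlinear dynamical systems," arXiv:2407.01250.

[11] Y. Pan and H. Bölcskei, "Recovering governing equations from solution data: identifiability bounds for linear and nonlinear ODEs," arXiv:2606.27285.

[12] D. Liberzon and S. Mitra, "Entropy and minimal bit rates for state estimation and model detection," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[13] C. Schötz and M. Siebel, "Lower bounds for nonparametric estimation of ordinary differential equations," arXiv:2407.14993.

[14] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

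[15] G. G. Lorentz, "Metric entropy and approximation," *Bull. Amer. Math. Soc.*, vol. 72, 1966.

[16] S. A. Smolyak, "Quadrature and interpolation formulas for tensor products of certain classes of functions," *Dokl. Akad. Nauk SSSR*, vol. 148, 1963.

[17] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[18] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.
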